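# Low-Rank Matrix Recovery via Subspace-Accelerated Singular Value Thresholding With Dimension-Free and Global Optimality Guarantees

Claude

*Autonomous unpublished manuscript*

***Abstract*— Iterative singular value thresholding for the modified Schatten-p model is known to converge to a stationary point. The standard dimension-free bound on the number of iterations needed to bring its step below $\delta$ is $O(\delta^{-2})$. This paper strengthens both guarantees for arbitrary linear measurements, with fixed regularization and fixed positive smoothing parameters. The bounds involve a number $C$ that is polynomial in a conditioning parameter $\kappa$ and independent of the matrix size. Firstly, we replace Nesterov's extrapolation by thresholding steps on a small core matrix. The whole sequence converges, and $\delta^{-1}\log^C(1/\delta)$ full-size operations suffice, together with at most $C\delta^{-2}\log(1/\delta)$ core steps whose cost does not depend on the matrix size. Secondly, a deterministic search that is given $\kappa$ comes within $\eta$ of the global minimum in $\log^C(1/\eta)$ full-size operations. With this search built in, the whole sequence converges to a global minimizer. No restricted isometry, incoherence or randomness is assumed. The counts refer to exact real arithmetic and grow exponentially with a power of $\kappa$.**

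***Index Terms*— Low-rank matrix recovery, modified Schatten-p norm, singular value thresholding, subspace acceleration, global optimality, dimension-free complexity.**

## I. Introduction

This paper studies the regularized recovery problem

$$\min_{X\in\mathbb R^{m\times n}}\ F(X)=f(X)+\sum_{i=1}^n\varphi_i(\sigma_i(X)),\qquad f(X)=\tfrac12\|\mathcal A(X)-b\|^2, \tag{1}$$

where $m\ge n$, the map $\mathcal A$ is linear, $\|\cdot\|$ is the Frobenius norm, and the concave functions $\varphi_i$ relax the rank. For the modified Schatten-p weights, Zhang *et al.* [1] proposed the iterative singular value thresholding algorithm (ISVTA) and a version with Nesterov's extrapolation (AISVTA). Their Theorems 1 and 2 assert that the objective decreases, that cluster points are stationary, and that the whole sequence converges under the Kurdyka-Łojasiewicz (KŁ) property.

Related guarantees are known for the iteratively reweighted nuclear norm method [2], [3] and its accelerations [4]. Later work added rank identification and local KŁ rates [5], and avoided the singular value decomposition (SVD) through Cayley transforms [6]. Two limitations remain.

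- The limit is only stationary. Stronger conclusions use special structure, such as denoising [7] or random samples of an incoherent matrix [8], [9]. For general data, the vector version of (1) is strongly NP-hard [10].
- The constants in KŁ rates depend on the instance. For general data, the best dimension-free bound that we know for these methods is the $O(\delta^{-2})$ bound given by sufficient decrease. The exponents $7/4$ and $5/3$ of [11], and the exponent $3/2$ of the second-order method [12], concern smooth objectives.

We address both limitations, as summarized in TABLE I. A *full-size operation* is an SVD of an $m\times n$ matrix, an evaluation of $f$, $\mathcal A$ or $\mathcal A^*$, or $O(mn)$ arithmetic operations. The number $C$ is polynomial in the parameter $\kappa$ of Assumption 1 below.

**TABLE I. Guarantees for general data and fixed parameters**

| Method | Guarantee | Dimension-free count of full-size operations |
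|---|---|---|
| Reweighted thresholding [1], [3], [4] | stationary limit | $O(\delta^{-2})$ for step length $\delta$ |
| Algorithm 1 without search | stationary limit | $\delta^{-1}\log^C(1/\delta)$ for step length $\delta$ |
| Algorithm 1 with search | globally optimal limit | $\delta^{-1}\log^C(1/\delta)$ for step length $\delta$ |
| Algorithm 2 (the search) | $F\le\min F+\eta$ | $\log^C(1/\eta)$ |

Under Assumption 1, our contributions are the following.

- We give an accelerated ISVTA with one full-size SVD per round. Without the optional search, it needs no knowledge of $\kappa$. It lowers the exponent of $1/\delta$ in the count of full-size operations from $2$ to $1$, up to logarithms (Theorem 2).
- We solve (1) to global accuracy $\eta$ with a count that is polylogarithmic in $1/\eta$ and independent of $m$ and $n$ (Theorem 3).
- We prove convergence of the whole sequence, and show that the limit is a global minimizer when the search is used (Theorem 1).

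The main observation is that $\nabla f$ has only boundedly many large singular values on a level set. Since $f$ is convex, a factorized form of (1) is then locally strongly convex except in boundedly many directions, however large the matrices are.

Several ingredients come from earlier work. Optimization over active singular subspaces was used for the nuclear norm in [13], and smooth factorizations of concave spectral penalties appear in [14]. Our local reduction is of Lyapunov–Schmidt type, as in [15]. The count of subspace enlargements is inspired by greedy reduced bases [16] and uses the determinant argument for the eluder dimension [17]. The first stage of the search is an energy increment argument in the spirit of [18]. Polynomial system solvers were applied to regularized low-rank approximation with structured entrywise weights in [19].

Section II sets up the model, Section III describes the algorithms, and Section IV proves the guarantees. Section V shows why the adaptive rule of [1] for $\lambda$ is excluded. Section VI concludes.

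## II. Problem Formulation

### A. The Penalty and the Conditioning Parameter

After scaling $F$, we assume that $\mathcal A$ has operator norm at most one. Let $X^0$ be the starting point and $\mu\in(0,1)$ the step size. Put $F_0=\max\{F(0),F(X^0)\}$.

*Assumption 1:* The functions $\varphi_i$ are $C^1$, concave and nondecreasing on $[0,\infty)$, with $\varphi_i(0)=0$ and $\varphi_1'\le\dots\le\varphi_n'$. The number $\kappa\ge2$ satisfies the following conditions.

- (a) $F_0\le\min\{\kappa,\varphi_1(\kappa)\}$ and $1/\kappa\le\mu\le1-1/\kappa$.
- (b) $\varphi_i'\ge1/\kappa$ on $[0,2\kappa]$. Moreover, $\varphi_i$ extends holomorphically, with $|\varphi_i'|\le\kappa$, to the complex $1/\kappa$-neighborhood of that interval.

The weights $\lambda(\sigma_i+\epsilon_i)^{p-1}$ of ISVTA are the derivatives of

$$\varphi_i(s)=\frac{\lambda}{p}\big[(s+\epsilon_i)^p-\epsilon_i^p\big],\qquad \lambda>0,\quad 0<p<1,\quad \epsilon_1\ge\dots\ge\epsilon_n>0. \tag{2}$$

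For (2), every sufficiently large $\kappa$ satisfies Assumption 1. The required size depends only on $\lambda,p,\epsilon_1,\epsilon_n,\mu$ and $F_0$. The same holds for $\varphi_i(s)=\lambda s(s+\epsilon)^{p-1}$, which is the modified Schatten-p penalty of [1] with a common $\epsilon$.

Throughout, $C$ and $c$ denote positive constants between $\kappa^{-O(1)}$ and $\kappa^{O(1)}$, with absolute exponents. Their values may change from line to line. Arithmetic, SVDs and scalar function evaluations are exact.

Since $\varphi_i\ge\varphi_1$ and $\varphi_1$ is subadditive,

$$F(X)\le F_0\quad\Longrightarrow\quad\|X\|_*\le\kappa,\quad\|\nabla f(X)\|\le\kappa. \tag{3}$$

In particular, the minimum $F^*$ of $F$ is attained.

### B. Full Steps and Core Steps

The weights $w_i=\varphi_i'(\sigma_i(X))$ are nondecreasing in $i$. For $0<t<1$, define

$$Q_t(Y;X)=f(X)+\langle\nabla f(X),Y-X\rangle+\frac{\|Y-X\|^2}{2t}+\sum_i\big[\varphi_i(\sigma_i(X))+w_i(\sigma_i(Y)-\sigma_i(X))\big].$$

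By concavity,

$$Q_t(X;X)=F(X),\qquad Q_t(Y;X)\ge F(Y)+\frac{1-t}{2t}\|Y-X\|^2. \tag{4}$$

Let $B=X-t\nabla f(X)$ have the SVD $\sum_i\sigma_i(B)u_iv_i^T$. Then $\sum_i(\sigma_i(B)-tw_i)_+u_iv_i^T$ minimizes $Q_t(\cdot;X)$ globally [1, Proposition 2], [2]. For $t=\mu$ this is one ISVTA iteration, which we call a *full step*.

Put $\nu=(1+\mu)/2$. Let $U$ and $V$ have orthonormal columns, and suppose that $X$ lies in the space $S$ of all matrices $U\Xi V^T$. Thresholding the small matrix $U^TBV$ with $t=\nu$ minimizes $Q_\nu(\cdot;X)$ over $S$. We call this a *core step*.

*Proposition 1:* Let $F(X)\le F_0$ and $q=\min\{n,\lceil4\kappa^6\rceil\}$. Full steps and core steps from $X$ have rank at most $q$, and so does every global minimizer. If $Z$ is a full step from $X$ and $\delta=\|Z-X\|$, then

$$F(Z)\le F(X)-c\delta^2, \tag{5}$$

$$F(Y)\ge F(Z)-C\delta\|Y-Z\|-C\|Y-Z\|^2\qquad\text{for }\|Y-Z\|\le1. \tag{6}$$

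*Proof:* We have $\|B\|\le2\kappa$, and all thresholds are at least $\kappa^{-2}$. This bounds the rank. Inequality (5) follows from (4), and it shows that a global minimizer equals its own full step.

The difference $e(Y)=Q_\mu(Y;X)-F(Y)$ is a quadratic form in $Y-X$ plus the Taylor remainders of the $\varphi_i$. Since $|\varphi_i''|\le C$ on $[0,2\kappa]$ and $\sigma$ is 1-Lipschitz,

$$e(Y)-e(Z)\le C\|Y-Z\|(\delta+\|Y-Z\|).$$

Together with $Q_\mu(Y;X)\ge Q_\mu(Z;X)$, this gives (6). ■

By (6), the length of a full step measures stationarity.

### C. An Equivalent Smooth Problem

A *factor* is a matrix $W=\begin{bmatrix}L\\R\end{bmatrix}\in\mathbb R^{(m+n)\times q}$. Define

$$X(W)=LR^T,\qquad s_i(W)=\tfrac12\|We_i\|^2,\qquad J(W)=f(X(W))+\sum_{i\le q}\varphi_i(s_i(W)).$$

If $X=\sum_{i\le q}\sigma_iu_iv_i^T$ is an ordered SVD, the factor with columns $\sqrt{\sigma_i}\,(u_i;v_i)$ is called *balanced*. Its squared norm is $2\|X\|_*$.

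*Proposition 2:* For every factor $W$ and all $0\le w_1\le\dots\le w_n$,

$$\sum_iw_i\sigma_i(X(W))\le\sum_{i\le q}w_is_i(W),\qquad F(X(W))\le J(W). \tag{7}$$

Both are equalities for balanced factors. Hence $\min J=F^*$.

*Proof:* Let $l_i$ and $r_i$ be the columns of $L$ and $R$. Best low-rank approximation in the nuclear norm gives

$$\sum_{i\ge j}\sigma_i(X(W))\le\Big\|\sum_{i\ge j}l_ir_i^T\Big\|_*\le\sum_{i\ge j}s_i(W).$$

Summation by parts proves the first inequality.

For the second, permute the columns so that the $s_i$ decrease. This preserves $X(W)$. It does not increase $J$, because $\varphi_j-\varphi_i$ is nondecreasing for $i<j$. The weights $\varphi_i'(s_i)$, with $s_i=0$ for $i>q$, are now nondecreasing. Bound each $\varphi_i$ by its tangent at $s_i$ and apply the first inequality.

For a balanced factor $s_i=\sigma_i$, which gives the equalities. The last claim follows from Proposition 1. ■

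With $\mathbf G(W)=\begin{bmatrix}0&\nabla f(X(W))\\\nabla f(X(W))^T&0\end{bmatrix}$, the gradient is

$$\nabla J(W)=\mathbf G(W)W+W\,\mathrm{Diag}\big(\varphi_i'(s_i(W))\big). \tag{8}$$

If $\|W\|\le2\sqrt\kappa$, then $J$ extends holomorphically to the complex ball of radius $c$ about $W$, with $|J|\le C$. Polynomials are extended here without complex conjugation. By Cauchy's estimates, the derivatives of order at most three are bounded by $C$ on the ball of half that radius.

## III. The Optimization Algorithms

### A. Subspace Acceleration

Round $k$ takes a full step $Z^k$ from $X^k$ and sets

$$\delta_k=\|Z^k-X^k\|,\qquad\tau_k=\frac{\delta_k^2}{\log(e+1/\delta_k)},$$

with $\tau_k=0$ if $\delta_k=0$. Further moves are then proposed. A proposal $Y$ replaces the current point $X$ exactly when

$$F(X)-F(Y)>\tau_k+\sqrt{\tau_k}\,\|Y-X\|. \tag{9}$$

Rounds are grouped into *epochs*, during which singular vectors are accumulated.

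---

**Algorithm 1** Subspace-accelerated ISVTA

**Input:** $X^0$ and $\mu$. For $k=0,1,\dots$:

1. If $k=0$, or if the sum of $\|X^{j+1}-X^j\|$ over the earlier rounds of the current epoch exceeds $1$, open a new epoch and empty $U$ and $V$.
2. Compute $Z^k$, $\delta_k$ and $\tau_k$. Set $X\leftarrow Z^k$.
3. (Optional search.) If $k=2^s$ for an integer $s\ge0$, propose the output of Algorithm 2 with $\eta=2^{-s}/10$.
4. Extend $U$ and $V$ to span also the column and row spaces, respectively, of $Z^k$ and $X$. Put $S_{k+1}=\{U\Xi V^T\}$.
5. If $\delta_k>0$, propose core steps in $S_{k+1}$ until one is refused.
6. Set $X^{k+1}=X$.

---

Step 5 terminates because $F\ge0$. Once the quadratic $\Xi\mapsto f(U\Xi V^T)$ has been tabulated, this step needs no full-size operation.

### B. Global Search

Put $\alpha=1/(4\kappa)$. An eigenvector of $\mathbf G(W)$ is *heavy* if its eigenvalue exceeds $\alpha$ in modulus. The heavy eigenvectors are obtained from one SVD of $\nabla f(X(W))$.

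The search uses constants $r,\rho,\omega,\ell$, which depend only on $\kappa$, and a reduced function $\psi$ of $d\le C$ variables. They are specified in Section IV-D.

---

**Algorithm 2** Search with accuracy $\eta$

1. Build a tree of subspaces of $\mathbb R^{m+n}$ with root $\{0\}$ and depth $\ell$. At a node $\mathcal S$, take a grid that is an $\omega$-net of the factors with columns in $\mathcal S$ and norm at most $2\sqrt\kappa$. Its points are called *anchors*. Each anchor $W$ gives a child, spanned by $\mathcal S$, the columns of $\mathbf G(W)W$ and the heavy eigenvectors of $\mathbf G(W)$.
2. For each anchor $W_0$ with $\|\nabla J(W_0)\|\le\alpha r/2$, interpolate its reduced function $\psi$ on $[-\rho,\rho]^d$. Approximately minimize the interpolant and compute the corresponding factor $W$.
3. Return $X(W)$ for the computed factor with the smallest value of $J$.

---

## IV. Convergence Analysis

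*Theorem 1:* Under Assumption 1, the values $F(X^k)$ in Algorithm 1 are nonincreasing and $\sum_k\|X^{k+1}-X^k\|<\infty$. The limit is stationary, in the sense that $0$ is a Fréchet subgradient of $F$ there. If the search is used, the limit is a global minimizer.

*Theorem 2:* Under Assumption 1, let $0<\delta\le1/10$, and let $T$ be the first index in Algorithm 1 with $\delta_T\le\delta$. With or without the search,

$$T\le\min\big\{C\delta^{-2},\ \delta^{-1}\log^C(1/\delta)\big\}.$$

The rounds before $T$ use at most $\delta^{-1}\log^C(1/\delta)$ full-size operations. They also use at most $C\delta^{-2}\log(1/\delta)$ core steps, each on a matrix with at most $\log^C(1/\delta)$ rows and columns.

*Theorem 3:* Under Assumption 1, let $0<\eta\le1/10$. Algorithm 2 returns a matrix $X$ with

$$\operatorname{rank}X\le q,\qquad\|X\|\le C,\qquad F(X)\le F^*+\eta.$$

It uses at most $\log^C(1/\eta)$ full-size operations. At most $e^C$ of them are SVDs, whatever the value of $\eta$.

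### A. Preliminaries

We first confine the negative curvature of $J$ to a space of bounded dimension.

*Proposition 3:* Let $\|W_0\|\le2\sqrt\kappa$. There is an orthogonal projection $\Pi$ of rank at most $C$ on the space of factors such that

$$\nabla^2J(W_0)\succeq3\alpha I-M_1\Pi,$$

where $M_1\in[1,C]$ depends only on $\kappa$.

*Proof:* The second derivative in the direction $Y$ equals

$$\|\mathcal A(DX(W_0)Y)\|^2+\langle\mathbf G(W_0)Y,Y\rangle+\sum_i\varphi_i'(s_i)\|Ye_i\|^2+\sum_i\varphi_i''(s_i)\langle W_0e_i,Ye_i\rangle^2. \tag{10}$$

Since $\|\mathbf G(W_0)\|\le C$, the heavy eigenvectors span at most $C$ dimensions. Let $\Pi$ project each column onto the span of these vectors and the columns of $W_0$. The four terms in (10) are then bounded below by

$$0,\qquad-\alpha\|Y\|^2-C\|\Pi Y\|^2,\qquad4\alpha\|Y\|^2,\qquad-C\|\Pi Y\|^2,$$

respectively. ■

Next we eliminate the remaining directions.

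*Proposition 4:* Let $E$ be a real function on a Euclidean space that extends holomorphically, with $|E|\le C$, to the complex ball of radius $c$ about $z_0$. Suppose that $\nabla^2E(z_0)\succeq2\alpha I-M\Pi$, where $\Pi$ is an orthogonal projection and $1\le M\le C$. There is $r_0\ge\kappa^{-O(1)}$ with the following property.

Let $0<r\le r_0$ and $r'=\alpha r/(2M)$, and assume $\|\nabla E(z_0)\|\le\alpha r/2$. For $\zeta$ in the range of $\Pi$, the function

$$E_\zeta(z)=E(z)+\tfrac M2\|\Pi(z-z_0)-\zeta\|^2$$

is $\alpha$-strongly convex on the ball $\|z-z_0\|\le r$. For every linear subspace $S$ containing $z_0$ and every $N$, the function

$$\psi_S(\zeta)=\min\{E_\zeta(z):z\in S,\ \|z-z_0\|\le r\}$$

is within $C2^{-N}$ of a polynomial of degree at most $N$ on $\|\zeta\|\le r'/2$.

*Proof:* By Cauchy's estimates, we can choose $r_0$ so that $\nabla^2E$ differs from $\nabla^2E(z_0)$ by at most $\alpha$ in operator norm on the complex ball of radius $r_0$. This gives strong convexity.

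Let $P_S$ be the projection onto $S$, and let $H$ be the compression of $\nabla^2E(z_0)+M\Pi$ to $S$. Then $H\succeq2\alpha I$. Put

$$g(y)=\nabla E(z_0+y)-\nabla E(z_0)-\nabla^2E(z_0)y.$$

The point $z_0+y$ is stationary for $E_\zeta$ on $S$ exactly when

$$y=-H^{-1}P_S\big[\nabla E(z_0)-M\zeta+g(y)\big].$$

For complex $\|\zeta\|<r'$, the right-hand side maps the ball $\|y\|\le r$ of the complexification of $S$ into itself, with Lipschitz constant $1/2$. Its fixed point is a uniform limit of holomorphic functions of $\zeta$. For real $\zeta$, the fixed point is real and gives the minimizer.

Thus $\psi_S$ extends holomorphically to $\|\zeta\|<r'$, with modulus at most $C$. Cauchy's estimates along complex lines show that its Taylor polynomials have the stated accuracy. ■

The last preliminary will limit how often a subspace can be enlarged profitably.

*Proposition 5:* Let $h_1,\dots,h_t$ be functions with values in $[0,C]$ at points $\zeta_1,\dots,\zeta_t\in\mathbb R^d$. Suppose that, for every $N$, each $h_l$ is within $C2^{-N}$ of a polynomial of degree at most $N$ at these points. Let $0<\gamma<1$ and $t\le C/\gamma$. If

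$$h_j(\zeta_j)\ge\gamma,\qquad\sum_{l>j}h_l(\zeta_j)\le Ch_j(\zeta_j)\qquad(1\le j\le t),$$

then $t\le(C\log(2/\gamma))^{d+1}$.

*Proof:* Take $N=\lceil C\log(2/\gamma)\rceil$ so that the approximation errors are at most $\gamma/(2t)$. Let $v_l\in\mathbb R^t$ list the values of the $l$th polynomial. These vectors span at most $(N+1)^d$ dimensions, and

$$\|v_l\|^2\le Ct,\qquad v_j(j)\ge\gamma/2,\qquad\sum_{l>j}|v_l(j)|\le Cv_j(j).$$

Put $H_j=\gamma^2I+\sum_{l>j}v_lv_l^T$. Then $e_j^TH_je_j\le Cv_j(j)^2$. The Cauchy–Schwarz inequality gives

$$v_j(j)^2\le(v_j^TH_j^{-1}v_j)(e_j^TH_je_j),$$

so $v_j^TH_j^{-1}v_j\ge c$. Hence $\det H_{j-1}\ge(1+c)\det H_j$, and

$$(1+c)^t\le\frac{\det H_0}{\gamma^{2t}}\le\Big(1+\frac{Ct^2}{\gamma^2}\Big)^{(N+1)^d}.$$

Take logarithms and use $t\le C/\gamma$ on the right. ■

### B. Proof of Theorem 1

By (5) and (9), $F(X^k)$ decreases to a limit $F_\infty$, and $\delta_k\to0$. Put $a_k=F(Z^k)-F_\infty$. If some $a_k$ vanishes, the iterates are constant from then on. To prove finite length we may therefore assume that all $a_k$ are positive.

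For a nonzero singular value of $Z^k$, the thresholding formula gives

$$\nabla f(X^k)v_i+w_iu_i=(X^k-Z^k)v_i/\mu,$$

and likewise for the transposes. By (8), the balanced factor of $Z^k$ satisfies $\|\nabla J\|\le C\delta_k$.

We use the uniform Łojasiewicz inequality [20]. If $J$ is analytic near a compact set and $a\in\mathbb R$, there are $c_J>0$ and $\vartheta\in(0,1)$ such that $\|\nabla J\|\ge c_J|J-a|^\vartheta$ on that set wherever $|J-a|$ is small enough. Apply it with $a=F_\infty$, and increase $\vartheta$ slightly to absorb the logarithm in $\tau_k$. For large $k$ we obtain

$$\delta_k\ge\sqrt{\tau_k}\ge c'a_k^\vartheta,$$

where $c'>0$ and $\vartheta<1$ may depend on the instance.

The numbers $b_k=(a_k-a_{k+1})/(c'a_k^\vartheta)$ are summable, by comparison with $\int a^{-\vartheta}da$. From (9) and (5),

$$\|X^{k+1}-Z^k\|\le b_k,\qquad\delta_{k+1}\le\frac{\delta_k}2+\frac{\delta_{k+1}^2}{2\delta_k}\le\frac{\delta_k}2+Cb_k.$$

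Thus the sequence has finite length and converges to some $X^*$. Passing to the limit in (6) gives $F(Y)\ge F(X^*)-C\|Y-X^*\|^2$ near $X^*$. This proves stationarity.

Now suppose that the search is used and that $F_\infty>F^*$. By Theorem 3, whose proof is independent of this one, the search proposals are bounded and their values tend to $F^*$. Since $\tau_k\to0$, all sufficiently late proposals pass (9). Then $F(X^{k+1})<F_\infty$ for some $k$, a contradiction. ■

The proof of finite length and stationarity applies to any finite list of proposals tested by (9). It therefore also covers plain ISVTA, and Nesterov-type proposals subject to this test.

### C. Proof of Theorem 2

We consider only the rounds $k<T$, in which $\delta_k>\delta$.

*Step 1: Number of epochs.* By (5), $T\le C\delta^{-2}$. We also have $\tau_k\ge\delta^2/\log(e+1/\delta)$. Hence (9) bounds the number of core steps as claimed, since at most one is refused in each round.

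A full step has length at most $C/\delta$ times its decrease in $F$. An accepted proposal has length at most $\tau_k^{-1/2}$ times its decrease. Each completed epoch has length greater than one. The number of epochs is therefore at most

$$1+\sum_{k<T}\|X^{k+1}-X^k\|\le C\delta^{-1}\sqrt{\log(1/\delta)}. \tag{11}$$

We will show that each epoch has at most $\log^C(1/\delta)$ rounds.

*Step 2: Estimates for one round.* Put $\Gamma_k=F(X^k)-Q_\nu(Z^k;X^k)$. Since $Z^k$ minimizes $Q_\mu(\cdot;X^k)$ and $1/\mu-1/\nu\ge c$,

$$c\delta_k^2\le\Gamma_k\le F(X^k)-F(Z^k),\qquad Q_\mu(Y;X^k)\ge F(X^k)-\Gamma_k\quad\text{for all }Y. \tag{12}$$

Suppose that $k$ is not the first round of its epoch. Then $X^k\in S_k\subset S_{k+1}$. The core step from $X^k$ was refused in round $k-1$, so (4), (9) and Young's inequality give

$$Q_\nu(Y;X^k)\ge F(X^k)-C\tau_{k-1}\qquad\text{for all }Y\in S_k. \tag{13}$$

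For two factors $W$ and $W'$, write $X=X(W)$, $X'=X(W')$, $s_i=s_i(W)$ and $s_i'=s_i(W')$. Define

$$K(W,W')=f(X)+\langle\nabla f(X),X'-X\rangle+\frac{\|X'-X\|^2}{2\nu}+\sum_{i\le q}\big[\varphi_i(s_i)+\varphi_i'(s_i)(s_i'-s_i)\big].$$

This function has the same kind of bounded holomorphic extension as $J$.

Let $z_k=(W^k,\widetilde W^k)$ consist of balanced factors of $X^k$ and $Z^k$. By (7),

$$K(W^k,W')\ge Q_\nu(X(W');X^k), \tag{14}$$

with equality at $W'=W^k$ and at $W'=\widetilde W^k$. Let $\mathbb S_k$ be the space of factors whose two blocks have their columns in the column and row spaces defining $S_k$. We claim that

$$\|\nabla J(W^k)\|^2\le C\Gamma_k,\qquad\|P_{\mathbb S_k}\nabla J(W^k)\|^2\le C\tau_{k-1},\qquad\|\nabla K(z_k)\|^2\le C\Gamma_k. \tag{15}$$

To prove this, put

$$K_\mu(W')=K(W^k,W')+\tfrac12(1/\mu-1/\nu)\|X(W')-X^k\|^2.$$

At $W'=W^k$, both $K_\mu$ and $K(W^k,\cdot)$ have value $F(X^k)$ and gradient $\nabla J(W^k)$. A gradient step with step size $c$ lowers $K_\mu$ by at least $c\|\nabla J(W^k)\|^2$. By (12) and (14), it cannot lower it by more than $\Gamma_k$. This proves the first estimate. The same argument for $K(W^k,\cdot)$ on $\mathbb S_k$, using (13), proves the second.

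The factor $\widetilde W^k$ minimizes $K_\mu$, so $\|\nabla_{W'}K(z_k)\|\le C\delta_k$. Moreover,

$$\nabla_WK=DX(W)^*\big[(\mathcal A^*\mathcal A-I/\nu)(X'-X)\big]+\sum_i\varphi_i''(s_i)(s_i'-s_i)\nabla s_i(W).$$

At $z_k$, both $\|X'-X\|$ and $\|s'-s\|$ are at most $\delta_k$. This proves the third estimate.

*Step 3: Rounds with nearby factors.* Call round $k$ *regular* if it is not the first of its epoch and

$$\Gamma_k\le c_0,\qquad\tau_{k-1}\le c_1\Gamma_k.$$

We will fix a large constant $\theta$ first, then the radius $r$, and then the small constants $c_0$ and $c_1$. Put

$$E(W,W')=\theta J(W)+K(W,W'),\qquad M=\theta M_1,\qquad r'=\alpha r/(2M).$$

Consider regular rounds $k_0<k_1<\dots<k_t$ of one epoch with $\|z_{k_j}-z_{k_0}\|\le r'/2$. We show that $t\le\log^C(1/\delta)$.

Proposition 3 gives a projection $\Pi_1$ for $J$ at $W^{k_0}$. The second derivative of $K$ in $W'$, in the direction $Y$, is

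$$\|DX(W')Y\|^2/\nu+\langle\mathbf G'Y,Y\rangle+\sum_i\varphi_i'(s_i)\|Ye_i\|^2,$$

where $\mathbf G'$ is formed like $\mathbf G$ from $\nabla f(X)+(X'-X)/\nu$. The same proof therefore gives a projection $\Pi_2$ of rank at most $C$ with

$$\nabla^2_{W'}K(z_{k_0})\succeq3\alpha I-M_1\Pi_2,$$

after enlarging $M_1$ if necessary. The other blocks of $\nabla^2K$ are bounded by $C$. So for $\theta\ge C$ and $\Pi=\Pi_1\oplus\Pi_2$,

$$\nabla^2E(z_{k_0})\succeq2\alpha I-M\Pi.$$

By (15), Proposition 4 applies with center $z_{k_0}$ when $c_0$ is small. We take $r$ small enough that $\nabla^2J+M_1\Pi_1$ and $\nabla^2_{W'}K+M_1\Pi_2$ are both at least $\alpha I$ on the ball of radius $r$.

Fix $k=k_j$ with $j\ge1$, and put $\zeta_j=\Pi(z_k-z_{k_0})$. Let $z=(W,W')\in\mathbb S_k\times\mathbb S_k$ lie in this ball. Write $x=\|W-W^k\|$ and $y=\|W'-\widetilde W^k\|$. Since $W-W^k\in\mathbb S_k$, strong convexity and (15) give

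$$J(W)+\tfrac{M_1}2\|\Pi_1(W-W^k)\|^2\ge F(X^k)-C\tau_{k-1}+\tfrac\alpha4x^2. \tag{16}$$

Next put $A=K(W^k,W')+\tfrac{M_1}2\|\Pi_2(W'-\widetilde W^k)\|^2$. It has two lower bounds:

$$A\ge F(X^k)-C_2\Gamma_k+\tfrac\alpha4y^2,\qquad A\ge F(X^k)-C\tau_{k-1}.$$

The first follows from strong convexity and (15), with some $C_2\ge1$. The second follows from (13) and (14). Averaging them with weights $\beta=1/(4C_2)$ and $1-\beta$ yields

$$A\ge F(X^k)-\tfrac14\Gamma_k-C\tau_{k-1}+\tfrac{\alpha\beta}4y^2. \tag{17}$$

By (15) and the Lipschitz continuity of $\nabla K$,

$$K(W,W')-K(W^k,W')\ge-Cx\big(\sqrt{\Gamma_k}+x+y\big)\ge-\tfrac18\Gamma_k-\tfrac{\alpha\beta}4y^2-C_3x^2. \tag{18}$$

The constants in (16)–(18) do not depend on $\theta$ or $r$. We may therefore require $\theta\alpha/4\ge C_3$. Add $\theta$ times (16) to (17) and (18), and use $E(z_k)=(\theta+1)F(X^k)-\Gamma_k$. For small $c_1$, the result is

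$$E_{\zeta_j}(z)\ge E(z_k)+\tfrac58\Gamma_k-C(\theta+1)\tau_{k-1}\ge E(z_k)+\tfrac12\Gamma_k.$$

Write $\psi_k$ for the reduced function of the subspace $\mathbb S_k\times\mathbb S_k$, and $\psi_\infty$ for that of the whole space. All the subspaces used here contain $z_{k_0}$. We have

$$\psi_k(\zeta_j)\ge E(z_k)+\tfrac12\Gamma_k,\qquad\psi_{k+1}(\zeta_j)\le E(z_k),\qquad\psi_\infty(\zeta_j)\ge E(z_k)-C\Gamma_k. \tag{19}$$

The first inequality was just proved. The second holds because $z_k\in\mathbb S_{k+1}\times\mathbb S_{k+1}$. The third follows from strong convexity and (15).

Put $h_j=\psi_{k_j}-\psi_{k_j+1}$. The subspaces are nested, so $0\le h_j\le C$, and (19) gives

$$h_j(\zeta_j)\ge\tfrac12\Gamma_{k_j}\ge c\delta^2,\qquad\sum_{l>j}h_l(\zeta_j)\le\psi_{k_j+1}(\zeta_j)-\psi_\infty(\zeta_j)\le Ch_j(\zeta_j).$$

Proposition 4 supplies the polynomial approximations, in $d\le C$ variables. Proposition 5 with $\gamma=c\delta^2$ now gives $t\le\log^C(1/\delta)$. Here and below, factors $e^C$ are absorbed using $\log(1/\delta)>2$.

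*Step 4: Covering an epoch.* The points $X^k$ of an epoch lie on a polygon of length at most one. Split it into at most $1+1/\rho_1$ pieces of length at most $\rho_1$, where $\rho_1=c$ is chosen below. Decrease $c_0$ so that $\delta_k\le\rho_1$ in regular rounds.

In a piece that contains a regular iterate, fix one such iterate $\bar X$. Let $P$ project onto its column space. Every singular triple $(\sigma,u,v)$ of a matrix within $2\rho_1$ of $\bar X$ satisfies

$$\sigma\|(I-P)u\|^2\le\sigma\|(I-P)u\|\le2\rho_1,$$

and the same holds for $v$ and the row space. So the regular pairs $z_k$ of this piece lie within $C\sqrt{\rho_1}$ of one subspace of dimension at most $4q^2$. Their norms are at most $C$.

For small $\rho_1$, these pairs therefore split into at most $e^C$ classes of diameter at most $r'/2$. By Step 3, the epoch has at most $\log^C(1/\delta)$ regular rounds.

*Step 5: The remaining rounds.* By (12), at most $C$ rounds have $\Gamma_k>c_0$. Fix a large constant $\Lambda=C$. By (5), at most $Ce^{2\Lambda}$ rounds have $\log(e+1/\delta_{k-1})<\Lambda$.

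Any other round that is neither regular nor the first of its epoch satisfies

$$c\,c_1\delta_k^2\le c_1\Gamma_k<\tau_{k-1}\le\delta_{k-1}^2/\Lambda.$$

For large $\Lambda$, this gives $\delta_k<\delta_{k-1}/2$. Since all step lengths lie in $(\delta,2\kappa]$, at most $\log_2(2\kappa/\delta)$ such rounds can be consecutive. Thus an epoch has at most $\log^C(1/\delta)$ rounds, and (11) gives the bound on $T$.

Each round adds at most $2q$ columns to $U$ and to $V$. This bounds the size of the core, and shows that tabulating its quadratic costs at most $\log^C(1/\delta)$ full-size operations per round. Finally, $T\le C\delta^{-2}$ and Theorem 3 show that all searches together cost at most $\log^C(1/\delta)$ such operations. ■

### D. Proof of Theorem 3

Let $W^*$ be a balanced factor of a global minimizer. Then $J(W^*)=\min J=F^*$, $\nabla J(W^*)=0$ and $\|W^*\|^2\le2\kappa$.

At an anchor $W_0$, take $\Pi$ from Proposition 3 and let $d$ be its rank. Take $r=r_0$ and $r'$ from Proposition 4 with $E=J$ and $M=M_1$. The reduced function $\psi$ of Algorithm 2 is $\psi_S$ for the whole space $S$, written in orthonormal coordinates on the range of $\Pi$.

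Choose $\rho=c$ so small that two conditions hold. First, $\rho\max\{1,\sqrt d\}\le r'/2$ for every anchor. Second, $\|W-W^*\|\le\rho$ implies $\|\nabla J(W)\|\le\alpha r/2$. This choice depends only on $\kappa$.

*Step 1: Some anchor is within $\rho$ of $W^*$.* Let $\mathcal S$ be a node and $P$ the projection onto it. Write $W=PW^*$ and $Y=W^*-W$. By orthogonality, $s_i(W^*)=s_i(W)+s_i(Y)$. The convexity of $f$ and the bound $\varphi_i'\ge4\alpha$ give

$$0\ge J(W^*)-J(W)\ge\langle\mathbf G(W)W,Y\rangle+\tfrac12\langle\mathbf G(W)Y,Y\rangle+2\alpha\|Y\|^2. \tag{20}$$

This inequality does not require $Y$ to be small.

Choose an anchor $\widehat W$ of this node with $\|\widehat W-W\|\le\omega$. Let $P^+$ project onto its child, and put $Y^+=(I-P^+)W^*$ and $D=Y-Y^+$. Then $\|Y\|^2=\|Y^+\|^2+\|D\|^2$. By the construction of the child,

$$\langle\mathbf G(\widehat W)\widehat W,Y^+\rangle=0,\qquad\langle\mathbf G(\widehat W)Y^+,Y^+\rangle\ge-\alpha\|Y\|^2.$$

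Replacing $(W,Y)$ by $(\widehat W,Y^+)$ changes the two inner products in (20) by at most $C(\omega+\|D\|)$. Hence

$$\|Y\|^2\le C_4(\omega+\|D\|)$$

for some $C_4\in[1,C]$. Set $\omega=\rho^2/(8C_4)$ and $\ell=\lceil2\kappa/\omega^2\rceil+1$.

If $\|Y\|>\rho/2$, then $\|D\|\ge\omega$, so $\|Y^+\|^2\le\|Y\|^2-\omega^2$. At the root, $\|Y\|^2\le2\kappa$. Following these children, we therefore reach a node of depth less than $\ell$ with $\|Y\|\le\rho/2$. One of its anchors is within $\rho/2+\omega\le\rho$ of $W^*$.

Each generation adds at most $C$ dimensions, and $\ell\le C$. Every net thus has at most $e^C$ points, and so does the whole tree. Each anchor needs one SVD, which also provides its projection $\Pi$.

*Step 2: Minimizing a reduced function.* Fix an anchor that passes the gradient test in Algorithm 2. The cube $[-\rho,\rho]^d$ lies in the ball $\|\zeta\|\le r'/2$, and $\psi$ is $C$-Lipschitz on it.

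The problem defining $\psi(\zeta)$ is smooth and strongly convex on a ball, with condition number at most $C$. Projected gradient descent solves it to accuracy $2^{-N}$ in $CN$ iterations. Each iteration costs at most $C$ full-size operations and needs no SVD.

Evaluate $\psi$ to this accuracy on the tensor grid with $N+1$ Chebyshev nodes per coordinate, and let $\pi$ interpolate the computed values. The univariate Lebesgue constant is at most $N+1$ [21]. By Proposition 4,

$$\sup_{[-\rho,\rho]^d}|\pi-\psi|\le C(N+1)^d2^{-N}\le\eta/8$$

for a suitable $N=\lceil C\log(1/\eta)\rceil$.

The real solvability of $s$ polynomial inequalities of degree at most $D_0\ge2$ in $d$ variables can be decided in $(sD_0)^{O(d)}$ arithmetic operations [22]. Bisection with this procedure gives a number $v$ with

$$\min\pi\le v\le\min\pi+\eta/8,$$

where the minima are over the cube. Bisecting the coordinates then gives a box of diameter $c\eta$ that meets $\{\pi\le v\}$. Both bisections together take $C\log(1/\eta)$ decisions.

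Any point $\zeta$ of this box satisfies $\psi(\zeta)\le\min\psi+\eta/2$. One more run of projected gradient descent gives a factor $W$ with

$$\|W-W_0\|\le r,\qquad J(W)\le E_\zeta(W)\le\min\psi+\eta.$$

The cost for one anchor is at most $\log^C(1/\eta)$ full-size operations. As there are at most $e^C$ anchors, the same bound holds for all of them together.

*Step 3: Conclusion.* The anchor $W_0$ found in Step 1 passes the gradient test. For it, the point $\zeta^*=\Pi(W^*-W_0)$ lies in the cube, and

$$\psi(\zeta^*)\le E_{\zeta^*}(W^*)=F^*.$$

So the best computed factor satisfies $J(W)\le F^*+\eta$. By (7), $F(X(W))\le F^*+\eta$. The bounds on the rank and the norm hold because $W$ has $q$ columns and lies within $r$ of an anchor. ■

## V. An Example for the Adaptive Rule

Our theorems keep $\lambda$ fixed. They apply to a continuation scheme once it has reached a positive target value. They do not cover rule (17) of [1], which for a prescribed rank $r_*$ sets

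$$\lambda_k=\frac{\sigma_{r_*+1}(B)\,\big(\sigma_{r_*+1}(X^k)+\epsilon_{r_*+1}\big)^{1-p}}{\mu},\qquad B=X^k-\mu\nabla f(X^k).$$

The following example shows that ISVTA with this rule need not converge on general data.

Take $m=n=26$, $r_*=25$, $p=1/2$, $\epsilon_i=16$ and $\mu=21/22$. In $\mathbb R^{26}$, let $u=(1,\dots,1,0)^T$ and $v=(0,\dots,0,1)^T$. The matrix

$$H=\tfrac12I+\tfrac1{11}(uv^T+vu^T)$$

has eigenvalues $1/22$, $1/2$ and $21/22$. Let $\mathcal A$ apply $((I-H)/\mu)^{1/2}$ to the diagonal $x$ of $X$. This operator has norm one, so the step size is admissible. Choose $b$ so that, on diagonal matrices, the gradient step is

$$x\mapsto Hx+\tfrac{33}2u-\tfrac{845}{44}v.$$

- At $x=9u$, the gradient step gives $21u+\frac54v$. The first 25 thresholds equal $1$ and the last entry is set to zero. The next iterate is $20u$.
- At $x=20u$, it gives $\frac{53}2u+\frac{105}4v$. The first 25 thresholds equal $35/2$ and the last entry is set to zero. The next iterate is $9u$.

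Thus the iterates form a cycle of period two.

## VI. Conclusion

For the modified Schatten-p model with fixed parameters and arbitrary linear measurements, subspace acceleration preserves convergence of the whole sequence. It reduces the dimension-free count of full-size operations from $O(\delta^{-2})$ to $\delta^{-1}\log^C(1/\delta)$. A deterministic search reaches global accuracy $\eta$ in $\log^C(1/\eta)$ such operations and makes the limit a global minimizer.

These are worst-case theoretical guarantees, and we report no experiments. The exponent $C$ is polynomial in $\kappa$, which is large when the regularization or the smoothing is weak. In view of [10], some superpolynomial dependence on $\kappa$ is to be expected for the global problem. We do not know whether the factor $\delta^{-1}$ is necessary for Algorithm 1 without the search.
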